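\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf\underline{#1}:}\ }
\newcommand{\NN}{\mathcal N}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\title{Counting the Zero-Temperature Spurious States\\ of the Weighted Hebb Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network storing $p$ random patterns by the weighted Hebb rule is studied at zero temperature, with the number of neurons $N$ sent to infinity before $p$. We ask how few stable states a choice of positive weights can leave. If the ratio of the largest weight to the smallest is limited to a fixed constant greater than one, the answer is $p^{(1+o(1))p}$. Independent random weights attain this number, whereas equal weights leave $e^{\Theta(p^2)}$ states. The lower bound holds for {\sl every} weight vector whose ratio is at most $\exp(p^{o(1)})$, and it fails if the ratio may be $\exp(p^a)$ for a fixed $a>0$. The upper bound has a counterpart for finite networks with arbitrary patterns: if the logarithms of the weights are independent and uniform on $[0,L]$, the mean number of stable configurations is at most $(3+2L^{-1}\log N)^p$.
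\end{abstract}

\section{Introduction}

Marzban and Viswanathan [1] proposed unequal weights in the Hebb rule as a way of reshaping the free energy surface of a Hopfield network and lifting the degeneracy of its minima. From a study of symmetric mixtures and mixtures of three patterns, they found that suitable weights lower the temperature at which spurious states lose stability. Here we ask how much the weights can achieve with no help from noise. Counting mixtures of all sizes, what is the least number of stable states at zero temperature?

For equal weights, exponentially many mixture states were found in ref.[2], and exponential lower bounds for orthogonal patterns were proved in ref.[3]. The closest work to ours is that of Gayrard [4], who constructs nested mixtures in which each block of patterns breaks the ties left by the preceding blocks. Permuting the patterns in her construction gives $p^{(1-o(1))p}$ states. The construction uses exact ties, however, and unequal weights remove them. For unequal weights, the dependence of mixture attractors on the weights was studied numerically in ref.[5], and retrieval at extensive load in ref.[6]. We know of no earlier determination of the growth rate of the number of stable states, either for generic weights or for the best weights.

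We shall find that weights make a large difference, but that there is little to gain by designing them. Random weights in any fixed interval, however short, reduce the count from $e^{\Theta(p^2)}$ to $p^{(1+o(1))p}$. No weights with ratio up to $\exp(p^{o(1)})$ do better, even in the leading constant of the exponent.

The upper bound is a volume argument. It uses the fact that a threshold function is determined by its overlaps, which goes back to Chow [7], and is in the spirit of smoothed analysis [8]. Most of the work lies in the lower bound, since the weights may have any arithmetic structure. Our states are decision lists [9], whose stability requires one equation to hold to exponential accuracy. We solve it by an avoidance strategy like those of Schmidt's game [10], followed by a covering argument of the kind used for sums of Cantor sets [11]. No result from these references is needed in the proofs.

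In section 2 we define the stable states and state the results. Section 3 treats random weights. Section 4 gives stability conditions for two families of states, and section 5 uses them to prove the lower bound. The last section collects the conclusions.

\section{Stable states of the weighted Hebb rule}

Given patterns $\sigma_i^\mu=\pm1$ and weights $g_\mu>0$, $\mu=1,\dots,p$, the synapses are
\[
J_{ij}=\frac1N\sum_\mu g_\mu\sigma_i^\mu\sigma_j^\mu\quad(i\ne j),\qquad J_{ii}=0 .
\]
For independent unbiased patterns and $N\to\infty$, the free energy of ref.[1] at zero temperature is
\[
f(\vec m)=\frac12\sum_\mu\frac{m_\mu^2}{g_\mu}-\av{|\vec m\cdot\vec\sigma|},
\]
where $\av{\cdot}$ is the uniform average over $\vec\sigma\in\{\pm1\}^p$.

A {\sl state} is a function $s:\{\pm1\}^p\to\{\pm1\}$, and its overlaps are $\hat s_\mu=\av{\sigma^\mu s}$. It is {\sl stable} if
\begin{equation}\label{stable}
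s(\vec\sigma)\sum_\mu g_\mu\hat s_\mu\sigma^\mu>0\qquad\mbox{for all }\vec\sigma .
\end{equation}
Stable states correspond one to one with local minima of $f$, through $m_\mu=g_\mu\hat s_\mu$. Indeed, $f$ has a concave kink across each hyperplane $\vec m\cdot\vec\sigma=0$, so no minimum lies on one. In each remaining region $f$ is a strictly convex quadratic, and (\ref{stable}) says that its minimum lies in that region.

Let $\NN(\vec g)$ be the number of stable states. All but the $2p$ Mattis states $\pm\sigma^\mu$ are spurious. Let $\NN_{\min}(p,L)$ be the least value of $\NN(\vec g)$ over all weights with $g_{\max}/g_{\min}\le e^L$.

\head{Theorem 1}
{\sl Let $L>0$, and let the $\log g_\mu$ be independent and uniform on $[0,L]$.

(a) The mean of $\NN(\vec g)$ is at most $(3+2p/L)^p$.

(b) For any $N$ and any fixed patterns, the mean number of configurations $s\in\{\pm1\}^N$ with $s_i\sum_jJ_{ij}s_j\ge0$ for all $i$ is at most $(3+2L^{-1}\log N)^p$.}

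\head{Theorem 2}
{\sl If $L=L(p)\ge0$ satisfies $L\le p^{o(1)}$ as $p\to\infty$, then
\[
\NN_{\min}(p,L)\ge p^{(1-o(1))p}.
\]}

In particular, if $L>0$ is fixed, or more generally if $|\log L|=o(\log p)$, then
\begin{equation}\label{main}
\log\NN_{\min}(p,L)=(1+o(1))\,p\log p .
\end{equation}
By Markov's inequality, the random weights of Theorem 1 attain this rate with probability tending to one.

\section{Random weights}

We prove Theorem 1. Every nonzero overlap has absolute value in $[e^{-\lambda},1]$ with $\lambda=p$, since it is a multiple of $2^{-p}$. Fix a set $A$ of patterns and a sign for each of them. Consider the states whose nonzero overlaps are exactly those in $A$, with these signs.

The stability of such a state $s$ depends only on $(\log g_\mu)_{\mu\in A}$. Let $\Omega_s\subset[0,L]^A$ be the set on which it is stable, and form the translate
\[
\Omega_s+(\log|\hat s_\mu|)_{\mu\in A}\ \subset\ [-\lambda,L]^A .
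\]
A point of this translate specifies all the products $g_\mu\hat s_\mu$, and these determine $s$ by (\ref{stable}). The translates for different $s$ are therefore disjoint. Comparing volumes, the probabilities that these states are stable add up to at most $(1+\lambda/L)^{|A|}$. Summing over $A$ and the signs gives
\[
\sum_A\bigl(2+2\lambda/L\bigr)^{|A|}=(3+2\lambda/L)^p,
\]
which is (a).

For (b), put $\hat s_\mu=N^{-1}\sum_i\sigma_i^\mu s_i$. The condition on $s$ reads
\[
s_i\sum_\mu g_\mu\hat s_\mu\sigma_i^\mu\ \ge\ \frac1N\sum_\mu g_\mu>0 .
\]
Again the products $g_\mu\hat s_\mu$ determine $s$, and the same argument applies with $\lambda=\log N$. \done

\section{Stability}

We need two families of states. The first is available when many weights nearly coincide.

\head{Lemma 1}
{\sl Suppose that $P\ge2$ of the weights lie in an interval $[g,(1+2^{-H})g]$, where $20\log_2P\le H\le P/4$. Then $\NN(\vec g)\ge2^{PH/8}$.}

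{\sl Proof.} Put $k=\lfloor H\rfloor-2$ and $\Lambda=2^k$. We give the $P$ patterns integer coefficients $v_\mu$. Two groups of $k$ patterns each receive $1,2,\dots,2^{k-1}$. The others receive any positive integers at most $\Lambda^{1/3}$ whose sum $V$ is odd. Write $\sum v_\mu\sigma^\mu=U+U'+W$ for the three parts. This sum is odd; let $s$ be its sign.

The variable $U$ is uniform on the odd integers in $(-\Lambda,\Lambda)$. For even $z$, the average of $\Lambda\,{\rm sgn}(U+z)$ is therefore $z$ truncated to $[-\Lambda,\Lambda]$. Taking $z=U'+W$, we find for every $\mu$ outside the first group
\[
|\Lambda\hat s_\mu-v_\mu|\le\av{(|U'+W|-\Lambda)_+}\le V\Pr(|U'|>\Lambda-V)\le \frac{V^2}{\Lambda}\le2P^{-4}.
\]
Exchanging $U$ and $U'$ gives the same bound for the first group. Thus different coefficients give different states. Moreover
\[
\sum_\mu\bigl|(g_\mu/g)\Lambda\hat s_\mu-v_\mu\bigr|\le4P^{-3}+3\Lambda2^{-H}<1,
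\]
so $s$ is stable. The number of choices is at least $(\Lambda^{1/3}/4)^{P/2}\ge2^{PH/8}$. \done

\head{List states}
Choose distinct patterns: an {\sl anchor} $\sigma^*$, and patterns at {\sl positions} $0,1,\dots,n$. We label them by position, so that their weights are $g_*,g_0,\dots,g_n$. Choose signs $a_0,\dots,a_{n-1}$ and put $y_k=\sigma^*\sigma^k$. The list state is
\[
s=\begin{cases}\sigma^*a_k&\mbox{if $k<n$ is the first position with }y_k=a_k,\\
\sigma^*y_n&\mbox{if there is no such position.}\end{cases}
\]

The signs define nested dyadic intervals. Let $I_0=[0,1]$, and let $I_{k+1}$ be the right half of $I_k$ if $a_k=1$ and the left half otherwise. Let $c_k$ be the midpoint of $I_k$. For real $\omega$ put
\[
r_k(\omega)=\omega-(\mbox{nearest point of }2^{-k}\mathbb Z),\qquad d_k=|r_k|,\qquad e_k=2^{k+1}d_k\in[0,1].
\]
The function $r_k$ has slope one and downward jumps. The distance $d_k$ is $1$-Lipschitz in $\omega$ and nonincreasing in $k$. Finally let
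\[
F_k(\omega)=g_*(\omega-\tfrac12)+\sum_{j<k}g_jr_j(\omega),\qquad K_k=g_*+\sum_{j<k}g_j .
\]
Inside $I_k$ the function $F_k$ is affine, with slope $K_k$.

\head{Lemma 2}
{\sl The list state has overlap $2d_k(c_n)$ with the pattern at position $k$. It is stable if
\begin{equation}\label{balance}
|F_n(c_n)|<2^{-n-1}g_n
\end{equation}
and if every position $j\le n$ satisfies
\begin{equation}\label{order}
e_j(c_n)\,g_j\le g_k\qquad\mbox{for all }0\le k<j .
\end{equation}}

{\sl Proof.} All functions are evaluated at $c_n$. The list stops at $k<n$ with probability $2^{-k-1}$. Hence $\sigma^*s=1$ with probability $c_n$, and the overlap with the anchor is $2c_n-1$. Reading off the binary digits of $c_n$, we have $d_n=2^{-n-1}$ and, for $k<n$,
\begin{equation}\label{digits}
r_k=-a_kd_k,\qquad d_k=2^{-n-1}+\sum_{k<j<n,\ a_j\ne a_k}2^{-j-1}.
\end{equation}
Thus $d_k$ is the probability that the list passes position $k$ and $\sigma^*s=-a_k$. Since $\sigma^*s$ is increasing in $y_k$, the overlap at position $k$ is the probability that reversing $y_k$ changes it, which is $2d_k$. The same formula is immediate for $k=n$. Patterns outside the list have overlap zero.

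The sum in (\ref{stable}) is therefore $2\sigma^*h$, where
\[
h=F_n+\sum_{j<n}g_jd_j(y_j+a_j)+g_nd_ny_n .
\]
If the list reaches position $n$, the middle sum vanishes, and $h$ has the sign of $y_n$ by (\ref{balance}). If it stops at $k<n$, then (\ref{balance}) gives
\[
\tfrac12a_kh>g_kd_k-\sum_{k<j<n,\ a_j\ne a_k}g_jd_j-g_nd_n .
\]
By (\ref{order}), $g_jd_j\le2^{-j-1}g_k$ for $k<j\le n$. The right side is then nonnegative by (\ref{digits}). \done

\head{The balancing rule}
Suppose that $g_*,g_0,\dots,g_{n-1}$ are given, each at least $1$ and at most twice any earlier one. Put $R_k=-2^{k+1}F_k(c_k)$, and choose the signs in turn by $a_k={\rm sgn}\,R_k$, with ${\rm sgn}\,0=1$. Then
\[
R_0=0,\qquad R_{k+1}=2R_k-a_k(K_k-g_k).
\]
The quantity $S_k=K_k-|R_k|$ obeys $S_{k+1}=\min(2S_k,\,2|R_k|+2g_k)$, so $S_k\ge1$. Hence $F_n$ has a zero
\[
\omega=c_n+2^{-n-1}R_n/K_n
\]
in the interior of $I_n$. We call it the {\sl root}. Also $S_{k+1}=2S_k$ whenever $a_{k+1}=a_k$, so
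\begin{equation}\label{runs}
\mbox{a run of equal signs has length at most }1+\log_2K_n .
\end{equation}

Put $x_k=R_k/K_k$. The recursion gives, for $k\ge1$,
\begin{equation}\label{doubling}
|x_{k+1}-(2x_k-a_k)|\le2g_k/K_{k+1}\le4/k .
\end{equation}
The numbers $\xi_k=2^{k+1}(\omega-c_k)$ obey $\xi_{k+1}=2\xi_k-a_k$ exactly, and $\xi_n=x_n$. Working backwards from $n$, we get
\begin{equation}\label{shadow}
|\xi_k-x_k|\le4/k\quad(1\le k\le n),\qquad\mbox{where }\ e_k(\omega)=1-|\xi_k| .
\end{equation}

The rule only achieves $|R_n|<K_n$, whereas (\ref{balance}) asks for $|R_n|<g_n$. We shall close this gap by exchanging patterns near the end of the list. The next lemma says how the root responds.

\head{Lemma 3}
{\sl Apply the balancing rule to two sequences $g,g'$ which agree before position $n_0$, and let $\omega,\omega'$ be their roots. Suppose that all weights from position $n_0$ on lie in $[1,2]$, that $\sum|g'_k-g_k|\le\frac12$, and that $K'_n\le2K$, where $K=K_{n_0}$. Suppose also that the first sequence has $|R_j|\ge1$ for $n_0\le j<n$. Then $\Delta=\sum_k(g'_k-g_k)r_k(\omega)$ satisfies
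\[
\frac{|\Delta|}{2K}\le|\omega'-\omega|\le\frac{17|\Delta|}{K}.
\]}

{\sl Proof.} We have $-\Delta=F'_n(\omega')-F'_n(\omega)$. If all the signs agree, this equals $K'_n(\omega'-\omega)$ and we are done. Otherwise let $j\ge n_0$ be the first position at which they differ. Say $\omega<c_j<\omega'$; the other case is symmetric.

Then $F_j(c_j)\ge2^{-j-1}$ and $F'_j(c_j)\le0$, so
\[
\sum_{k<j}(g'_k-g_k)r_k(c_j)\le-2^{-j-1}.
\]
The left side differs from $\Delta$ by at most $2^{-j-1}\sum|g'_k-g_k|$. Hence $\Delta\le-2^{-j-2}$. Since all jumps of $F'_n$ are downward, $|\Delta|\le K'_n(\omega'-\omega)$. Since $F'_j$ is affine inside $I_j$,
\[
|\Delta|\ge K'_j(\omega'-\omega)-\sum_{k\ge j}2\cdot2^{-k}\ge K(\omega'-\omega)-16|\Delta| .
\]
These are the two inequalities. \done

\section{Arbitrary weights}

We now prove Theorem 2. Almost all the patterns are placed in a list in a nearly arbitrary order. A small reserve of light patterns is then used to shorten the runs of equal signs, and after that to satisfy (\ref{balance}).

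Throughout, $p$ is large and
\[
\eta=1/\log p,\qquad J=336000,\qquad B=J\,4^J,\qquad t=5B^3 .
\]
Thus $J,B,t$ are absolute constants, while $\eta\to0$. All estimates are uniform in the weights and in the chosen order. We may assume $\NN(\vec g)<p^p$.

\head{The reserve}
Divide the range of the weights into $Z\le p^{o(1)}$ intervals of ratio $1+\eta$, called {\sl classes}. Among the $\lfloor p/\log p\rfloor$ lightest patterns, some $p^{1-o(1)}$ lie in one class. Call the lightest of these the {\sl terminal} pattern, and the rest the {\sl reserve}. Discard the other light patterns. Rescale so that the terminal pattern has weight $1$. The reserve then has weights in $[1,1+\eta]$.

\head{Lemma 4}
{\sl The reserve contains disjoint sets, called clusters, of $p^{1-o(1)}$ patterns each, and there are numbers
\[
\exp(-p^{o(1)})\le\delta\le\delta_1\le\dots\le\delta_t\le\eta,
\]
with the following properties. One cluster, the base, contains $p^{1-o(1)}$ disjoint pairs whose weight differences lie in $[\delta,2\delta]$. In addition, one of two cases holds.

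(Star) There are clusters $C_1,\dots,C_t$, all heavier or all lighter than the base. Every weight in $C_i$ differs from every weight in the base by an amount in $[\delta_i,3\delta_i]$, and $\delta_{i+1}\ge(pe^L)^3\delta_i$.

(Tree) There are clusters $C_\epsilon$, $\epsilon\in\{0,1\}^t$, with the base at $\epsilon=0$. If $\epsilon_1=\dots=\epsilon_i=0$ and $\epsilon'$ is obtained by changing $\epsilon_i$ to $1$, then every weight in $C_{\epsilon'}$ exceeds every weight in $C_\epsilon$ by an amount in $[\delta_i,3\delta_i]$.}

{\sl Proof.} For $P=p^{1-o(1)}$ put $H(P)=\lceil20(p/P)\log_2p\rceil=p^{o(1)}$. By Lemma 1 and the assumption $\NN(\vec g)<p^p$,
\begin{equation}\label{spread}
\mbox{any $P$ reserve weights span an interval longer than }2^{-H(P)} .
\end{equation}
Put
\[
Y=\lceil2(pe^L)^3\rceil,\qquad Z_0=\lceil\log_2Y\rceil+2,\qquad X=2(3Z_0)^t,\qquad Q=X^{2t}.
\]
Since $L\le p^{o(1)}$, we have $Q=p^{o(1)}$.

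Sort the reserve by weight and take $Q$ consecutive blocks of $3P$ patterns, with $P=p^{1-o(1)}$. By (\ref{spread}), the middle $P$ weights of a block are at least $2^{-H(P)}$ from both its ends. Classify them by the nearer end, by the dyadic range $[2^a,2^{a+1})$ of their distance to it, and by the tenth of that range in which the distance lies. The largest group has $p^{1-o(1)}$ members, and we take it as a cluster. Distinct clusters are at positive distance, and this distance is at least ten times the diameter of either. Choose one representative weight from each. A difference between members of two clusters is then between $0.8$ and $1.2$ times the difference of their representatives.

Let $A_0$ be the set of representatives. Given $A_i$, cut its span into $Y$ equal intervals. If at most $X$ of them are occupied, let $A_{i+1}$ be the points in the fullest one.

Suppose that this continues up to $A_{2t}$. Then $|A_i|\ge X^{2t-i}$. Take $z\in A_{2t}$, and for each $i<2t$ a point $z_i\in A_i$ with $|z_i-z|\ge\frac12{\rm diam}\,A_i>0$. Successive distances decrease by a factor of at least $Y/2$, and $t$ of the points lie on the same side of $z$. They give a star based at $z$, with the $\delta_i$ equal to $0.8$ times their distances from $z$, in increasing order.

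Otherwise, at some step more than $X$ intervals are occupied. Taking a point from every second occupied interval gives $(3Z_0)^t$ points whose mutual distances lie in at most $Z_0$ dyadic ranges. Regard them as trees of height zero. Given trees of height $i-1$ with disjoint spans, pair consecutive ones. Keep the pairs for which the difference between the two lowest points lies in the most frequent dyadic range $[2^a,2^{a+1})$, and put $\delta_i=0.8\cdot2^a$. These pairs are the trees of height $i$, with $\epsilon_i=0$ on the lower half. The number of trees falls by a factor of at most $3Z_0$, so height $t$ is reached. The difference used at each height exceeds the span of the lower half, so the $\delta_i$ are nondecreasing. This gives a tree.

In either case, pair the lightest third of the base with its heaviest third. By (\ref{spread}), applied to the middle third, all differences are at least $\exp(-p^{o(1)})$. So $p^{1-o(1)}$ of them lie in one range $[\delta,2\delta]$. Finally, $\delta$ is at most the diameter of the base, which is at most $3\delta_1/10$. \done

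\head{The free part of the list}
We next place the $p-\lfloor p/\log p\rfloor$ heavier patterns. The signs are given by the balancing rule. Use the heaviest patterns, in nonincreasing order, for the anchor and the first $\lceil4/\eta\rceil$ positions.

Call a later position $k$ {\sl critical} if $|x_k|<3\eta$. This is known before its pattern is chosen. After a critical position $k$, (\ref{doubling}) gives $1-|x_{k+1}|\le7\eta$, and then $1-|x_{k+i}|+\eta\le2^{i+2}\eta$ by induction. Critical positions are therefore at least $q=\lfloor\log_2(1/\eta)\rfloor-3$ apart, and $q\to\infty$.

Take the classes from heaviest to lightest. In a class with $r$ patterns still to be placed, call the lightest $\lceil r/q\rceil$ {\sl spare} and the others {\sl free}. Prescribe any order for the free patterns. Place them in that order, except that each critical position receives the heaviest unused spare. The spares suffice, since $r$ consecutive positions include at most $\lceil r/q\rceil$ critical ones. When the free patterns are exhausted, discard the remaining spares and go to the next class.

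There are $p'=(1-o(1))p$ free patterns. The number of ways to prescribe their orders is a product of at most $Z$ factorials, and is at least
\begin{equation}\label{orders}
p'!/Z^{p'}=p^{(1-o(1))p}.
\end{equation}
Fix one prescription. We shall complete it to a stable list.

Let $n_0\ge p/2$ be the number of positions filled, and put
\[
K=K_{n_0},\qquad \kappa=\delta/K,\qquad w=\lfloor\log_2K\rfloor+2,
\]
\[
D=\lceil\log_2(1/\kappa)\rceil+w+1,\qquad n_1=n_0+(w+1)D .
\]
Here $p/2\le K\le pe^L$. Let $n$ be the largest integer with
\begin{equation}\label{defn}
2^{-n}\ge35\kappa\cdot600\cdot2^{J-n_1}.
\end{equation}
Then $n-n_0\le p^{o(1)}$. Also $n-n_1=\log_2(K/\delta)-O(1)>w$, because $\delta\le\eta\to0$.

Give each position in $[n_0,n)$ its own pair from the base. Initially place the lighter member there, with the pairs arranged so that these weights are nonincreasing. Whichever reserve patterns occupy these positions, $K_n\le2K$, so runs have length at most $w$ by (\ref{runs}). Hence the root always satisfies
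\begin{equation}\label{apriori}
d_k(\omega)\ge2^{-k-w-1}\qquad(k<n_1).
\end{equation}

Call a position $k$ {\sl safe} if its weight is at most all earlier weights, or if $e_k(\omega)\le1-2\eta$. The positions before $n_0$ are safe whichever reserve patterns follow. For the initial and the critical positions the first condition holds, and for the others the second follows from (\ref{shadow}). The positions from $n_0$ on are initially safe by the first condition.

Every weight in the list is at most $1+\eta$ times any earlier one. Therefore
\begin{equation}\label{safe}
\mbox{a safe position $k$ satisfies (\ref{order}) at any point $c$ with }|c-\omega|\le\eta2^{-k-1}.
\end{equation}
Suppose that at some time all positions are safe and $|R_j|<1$ for some $j\in[n_0,n)$. Then $|\xi_j|\le5/j\le\eta$ by (\ref{shadow}). Ending the list with the terminal pattern at position $j$ gives a stable state, by (\ref{safe}) and Lemma 2. The next step keeps all positions safe, so we may assume that this never happens during it. Lemma 3 will then be available.

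\head{Shortening the runs}
Put $b_j=2^{-j}/d_j(\omega)$, which is large when a long run starts at $j$. By switching some positions in $[n_0,n_1)$ to the heavier members of their pairs, we shall achieve
\begin{equation}\label{short}
b_j\le B\qquad(n_1\le j\le n).
\end{equation}

We proceed in rounds. Round $i$ selects a group of consecutive positions and a number $u_i$, starting from $u_0=2^{-n_0}$. It is carried out as long as $u_{i-1}\ge600\cdot2^{J-n_1}$. Let $k'$ be the first position after the previous group, with $k'=n_0$ at first. We maintain $2^{-k'}\ge u_{i-1}$.

At the current root, let $k\ge k'$ be the first index with $d_k\le u_{i-1}/300$ and $e_k\le3/4$. Then
\begin{equation}\label{where}
2^{-k}\ge u_{i-1}/600 .
\end{equation}
To see this, let $k''\ge k'$ be the first index meeting the first condition. Either $k''=k'$, or $2^{-k''}\ge d_{k''-1}>u_{i-1}/300$. If $e_{k''}>3/4$ then $e_{k''+1}<1/2$, so $k\le k''+1$. This proves (\ref{where}), which also gives $k+J\le n_1$.

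There are two cases.

(i) If $d_k\ge4^{-J}u_{i-1}/600$, the group is $\{k\}$ and $u_i=d_k$.

(ii) Otherwise the group is $\{k,\dots,k+J-1\}$ and $u_i=Jd_k$. Here $d_k<4^{-J}2^{-k}$, so all positions $j$ of the group have the same $r_j(\omega)$, and all have $e_j\le3/4$.

In both cases the condition on $k'$ is maintained, and
\begin{equation}\label{ratio}
300\le u_{i-1}/u_i\le600\max(4^J,\,b_k/J).
\end{equation}

Switching the whole group changes the weights by at most $J\eta\le\frac12$ in total, and gives $\delta u_i\le|\Delta|\le2\delta u_i$ in Lemma 3. It therefore moves the root by between $\kappa u_i/2$ and $34\kappa u_i$. Consider the finest grid $2^{-j}\mathbb Z$ with spacing at least $35\kappa u_i$. The old and new roots cannot both be closer than $\kappa u_i/4$ to this grid. Switch or do not switch, so as to be at least that far from it. This ends the round.

All later rounds together move the root by at most $34\kappa u_i/299<\kappa u_i/8$. So from round $i$ on,
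\begin{equation}\label{protect}
d_j(\omega)\ge\kappa u_i/8\qquad\mbox{whenever }2^{-j}\ge35\kappa u_i .
\end{equation}
Each position $j$ of the group has $u_i\le2^{-j-1}$, so it keeps $e_j\le3/4+35\kappa$ and stays safe. Positions that are not switched remain at most as heavy as all earlier ones. Thus all positions stay safe.

Say that an index $j$ {\sl belongs} to round $i$ if $35\kappa u_i\le2^{-j}<35\kappa u_{i-1}$. For such $j$, (\ref{ratio}) and (\ref{protect}) give, from that round on,
\begin{equation}\label{halve}
b_j\le280\,u_{i-1}/u_i\le\max(B,\,b_k/2).
\end{equation}
Here $k$ is the first position of the group, and $b_k$ is its value at the start of the round. By (\ref{apriori}), $b_k\le2^{w+1}$ and $2^{-j}\ge\kappa2^{-k-w-1}$, so $k\ge j-D$. If $k\ge n_0+D$, then $k$ itself belongs to an earlier round, since (\ref{where}) gives $35\kappa u_{i-1}\le2^{-k}<35\kappa u_0$.

Induction on $\tau\ge1$ in (\ref{halve}) now shows that every $j\ge n_0+\tau D$ which belongs to a round has $b_j\le\max(B,2^{w+1-\tau})$ from that round on. By (\ref{defn}) and the stopping rule, every $j\in[n_1,n]$ belongs to a round. Taking $\tau=w+1$ proves (\ref{short}).

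\head{Closing the list}
We now freeze all the signs, write $c=c_n$, and put the terminal pattern at position $n$. Only patterns at positions in $[n_1,n)$ will be changed. For $k\le n$ we have $|c-\omega|\le2^{-n-1}\le d_k(c)$, so (\ref{short}) gives
\begin{equation}\label{coef}
2^{-k}/(2B)\le d_k(c)\le2^{-k-1}\qquad(n_1\le k\le n).
\end{equation}

Condition (\ref{order}) holds before $n_1$ by (\ref{safe}), since $2^{n_1-n}\le\eta$. For $k\in[n_1,n)$ we have $1-e_k(c)\ge2^{k+1}d_{k+1}(c)\ge1/(2B)\ge\eta$, so it holds there for any choice of reserve patterns. It holds at $n$ because the terminal pattern is the lightest. It remains to make $|F_n(c)|<2^{-n-1}$. At present, by the definition of $n$,
\begin{equation}\label{start}
|F_n(c)|\le K2^{-n}\le B\,2^{-n_1}\delta .
\end{equation}

Give each position in $[n_1,n)$ its own member of every other cluster of the star or tree. The {\sl move} $(k,i)$ replaces the pattern at position $k$. In a star it goes from the base to $C_i$, and in a tree it changes $\epsilon_i$ from $0$ to $1$. All these weight changes have the same sign. We use only the positions at which the resulting change of $F_n(c)$ is opposite in sign to its present value.

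Let $\ell=\lfloor\log_2B\rfloor+1$. A run of length $\ell$ starting at $k$ would force $b_k\ge2^\ell>B$. Hence any $\ell$ consecutive positions in $[n_1,n)$ carry both signs, and so include a usable position.

Call $\nu=2^{-k}\delta_i$ the {\sl size} of the move $(k,i)$. Go through the usable moves of size at least $2^{-n}/K$ in order of decreasing size, breaking ties by decreasing $i$. Accept a move if its effect on $F_n(c)$ is at most the current value of $|F_n(c)|$, and reject it otherwise. By (\ref{coef}) and Lemma 4, the effect lies between $\nu/(2B)$ and $2\nu$.

Each move is available when its turn comes. In a tree, the moves at one position come in decreasing order of $i$, as Lemma 4 requires. In a star, an accepted move has size at most $2BK2^{-n}$. Any smaller move at that position is smaller by a factor of at least $K^3$, and so is not on our list.

Suppose that at the end $|F_n(c)|\ge2^{-n-1}$. Let $\nu_0$ be the smaller of $2^{-n_1}\delta$ and the size of the last rejected move, or $2^{-n_1}\delta$ if none was rejected. Just after that rejection, or at the start if there was none, we had
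\[
|F_n(c)|\le B\nu_0,
\]
by the rejection rule and (\ref{start}). In particular $\nu_0\ge2^{-n-1}/B$.

For each $i\le t$, let $k_i\ge n_1$ be the first index with $2^{-k_i}\delta_i<\nu_0$. Since $\delta_i\ge\delta$, we have $k_i>n_1$ and $2^{-k_i}\delta_i\ge\nu_0/2$. Since $\delta_i\le\eta\to0$, we have $k_i+\ell\le n$. There is thus a usable move $(k,i)$ with size in $[\nu_0/(2B),\nu_0)$. This size exceeds $2^{-n}/K$, and the move comes after the last rejection, so it was accepted.

These $t$ moves reduce $|F_n(c)|$ by at least $t\nu_0/(4B^2)>B\nu_0$, which is impossible. Hence (\ref{balance}) holds, and the list is stable by Lemma 2.

\head{Counting}
Every prescription in (\ref{orders}) has now been completed to a stable list. Its runs have length at most $\bar w=2+\log_2(pe^L)=p^{o(1)}$. By (\ref{digits}), a pattern at position $k$ has overlap between $2^{-k-\bar w}$ and $2^{-k}$. The state therefore determines the position of each free pattern up to $\bar w+1$ possibilities, and these positions determine the prescription. So one state arises from at most $(\bar w+1)^p=p^{o(p)}$ prescriptions. Together with (\ref{orders}), this proves Theorem 2. \done

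\section{Conclusion}

We have measured how far the weights of ref.[1] can simplify the free energy surface at zero temperature, when $N\to\infty$ before $p$. For weights of ratio at most $e^L$, the results are as follows.

(1) If $|\log L|=o(\log p)$, the least number of stable states is $p^{(1+o(1))p}$, and random weights attain it. To this accuracy, a random variation of one per cent does as well as any design with a polynomial or quasi-polynomial ratio.

(2) The restriction in Theorem 2 cannot be relaxed to $L=p^a$ for any fixed $a>0$. Theorem 1 then gives weights with at most $(3+2p^{1-a})^p$ stable states.

(3) For all $0<L\le p^{o(1)}$,
\[
\log\NN_{\min}(p,L)=\Theta\bigl(p\,\min\{p,\ \log(p/L)\}\bigr).
\]
The upper bound follows from Theorem 1 and the fact that there are at most $(2^p+1)^p$ overlap vectors. The lower bound is Theorem 2 when $L\ge p^{-21}$. For smaller $L$ it is Lemma 1 with $P=p$ and $H=\min\{p/4,\log_2(1/(2L))\}$. The same bounds give $e^{\Theta(p^2)}$ states for equal weights.

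The constants in section 5 are very large, and the states built there have exponentially small margins. Theorem 2 is therefore a statement about the limiting free energy, and gives no estimate for networks of moderate size. Theorem 1(b) holds at every size. We have not determined the leading constant when $L$ is a nonzero power of $p$. It would be interesting to know whether $\NN_{\min}(p,p^a)=p^{(1-a+o(1))p}$ for $0<a<1$.

\end{document}
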